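# Learning self-selection models from arbitrary covariates via differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-selection models describe data in which only the largest of $k$ noisy linear responses is recorded. They arise in labor economics, market analysis and reliability. When the identity of the largest response is hidden, the efficient learning algorithms known to us rely on Gaussian covariates. We remove this assumption for every fixed $k$ with a two-stage method. The first stage uses low-order moments to fit linear differential equations to the conditional density of the response. The second stage finds the components that solve these equations at a given covariate. For independent Gaussian noise with unknown variances, the method learns the conditional law in total variation, in polynomial time, under every bounded covariate distribution. It recovers the regression vectors under a non-degeneracy condition, which for generic correlated noise involves only second moments. Without such a condition, fitting the conditional law by regression vectors is NP-hard already for $k=2$.

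## 1 Introduction

Many measurements are the outcome of a competition that the analyst does not see. A wage is the best of the wages available in several occupations (Roy, 1951). The quantity traded in a market out of equilibrium is the smaller of supply and demand (Fair and Jaffee, 1972). The lifetime of a device is the first of several failure times (Basu and Ghosh, 1978).

Up to a change of sign, the standard regression model for such data is
$$
Z=WX+\xi,\qquad Y=\max_{1\le i\le k}Z_i. \tag{1}
$$
Here $X\in\mathbb R^d$, the matrix $W$ has rows $w_1,\dots,w_k$, and $\xi\sim N(0,\Sigma)$ is independent of $X$. Both $W$ and $\Sigma$ are unknown. We observe independent copies of $(X,Y)$, while the winning index $J=\arg\max_i Z_i$ stays hidden. The task is to estimate the law of $Y$ given $X$ and, when possible, the vectors $w_i$.

If $J$ is observed, efficient estimation is possible for general covariates. For hidden $J$, the algorithms of Cherapanamjeri et al. (2023), Gaitonde and Mossel (2024) and Kalavasis et al. (2025) take $X\sim N(0,I)$. Prices, years of schooling and group indicators do not have this law. The question is whether the hidden-index model can be learned efficiently without a model for the covariates. We show that it can, for every fixed $k$.

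The conditional density of $Y$ solves linear ordinary differential equations in $y$ whose coefficients are polynomials in $(x,y)$. Stage 1 collects all equations of bounded degree that agree with the empirical moments. Stage 2 tests, at a given $x$, which maxima of Gaussians solve all of them.

The main difficulty is that a false equation might agree with the moments because its errors at different covariates cancel. We rule this out with a polynomial test function that turns the error into a square, up to terms controlled by induction. This argument uses no property of the covariate law other than boundedness.

Section 2 discusses earlier work, Section 3 gives the method and its guarantees, and Section 4 lists what remains open. The proofs are in the appendix.

**Terminology and Notation:** The integer $k\ge2$ is fixed, and $S,T,V$ denote nonempty subsets of $[k]$. We write $m_S$ and $\Sigma_S$ for subvectors and principal submatrices, $\mathbf 1$ for a vector of ones, and $\partial=d/dy$. For polynomials and operators, $\|\cdot\|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms of the coefficients. Positive constants $c,C,N$ depend only on $k$ and may change between occurrences. With $B$ as in (2) below, $a\lesssim b$ means $a\le B^Cb$.

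## 2 Related Work

Likelihood methods for (1) go back to Maddala and Nelson (1974), but the log-likelihood is not concave. Anderson and Ghurye (1977) and Basu and Ghosh (1978) study when normal parameters are identified by the law of a maximum. These works do not give efficient algorithms.

For hidden $J$ and Gaussian covariates, Cherapanamjeri et al. (2023) obtain polynomial time when $k=2$. Gaitonde and Mossel (2024) extend this to every fixed $k$ and allow more general noise. Kalavasis et al. (2025) reach time $\mathrm{poly}(d,k,1/\varepsilon)+k^{O(k)}$. These bounds depend on $k$ much more mildly than ours. A recent preprint of Zhou (2026) reports a polynomial-time algorithm for the model. We have not compared its hypotheses with ours in detail, but we know of no earlier polynomial-time guarantee for hidden $J$ and arbitrary covariates.

Two neighboring models behave differently. In max-affine regression (Ghosh et al., 2022), noise is added after the maximum. In mixtures of linear regressions (Yi et al., 2014; Cao et al., 2027), the index is independent of the noise. In (1), selection changes the law of the noise by an amount that depends on $x$. Generic kernel methods (Shalev-Shwartz et al., 2011) allow arbitrary covariates, but their bounds are exponential in the Lipschitz constant of the target.

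Several of our tools come from earlier work. The differential system for normal orthant probabilities appears in Koyama and Takemura (2015). Batenkov (2009) and Bréhard et al. (2019) recover differential equations from moments. Liu and Moitra (2021) isolate Gaussian mixture components with products of first-order operators. Vidal et al. (2005) recover hyperplanes from a vanishing polynomial. The new steps are Lemmas 5 and 6, which show that fitted equations determine the conditional law under an arbitrary design.

## 3 Methodology and Main Theorem

We assume that, for a known $B\ge\max(d,2)$,
$$
\|X\|\le B,\qquad \|w_i\|\le B,\qquad B^{-1}I\preceq\Sigma\preceq BI. \tag{2}
$$
Since $B\ge d$, a bound polynomial in $B$ includes the dependence on dimension. The covariates may be discrete, dependent or degenerate, and one coordinate may be an intercept.

For $\theta=(m,\Sigma)$, let $f_\theta$ be the density of the maximum of a $N(m,\Sigma)$ vector. We call $\theta_S=(m_S,\Sigma_S)$ a *submodel* of $\theta$. The conditional density of $Y$ is $f_{\theta(x)}$, where $\theta(x)=(Wx,\Sigma)$. For $j\notin S$, put
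$$
\ell_S(y)=\mathbf 1^\top\Sigma_S^{-1}(y\mathbf 1-m_S),\qquad b_S=\mathbf 1^\top\Sigma_S^{-1}\mathbf 1,\qquad c_{S,j}=1-\mathbf 1^\top\Sigma_S^{-1}\Sigma_{S,j}.
$$
Thus $\ell_S$ is affine with slope $b_S\ge1/B$.

**Definition 1.** The noise is *independent* if $\Sigma$ is diagonal. It is *separated* if $|b_S-b_T|\ge1/B$ whenever $S\ne T$.

The usual choice $\Sigma=I$ is independent but not separated. The $b_S$ are distinct rational functions of $\Sigma$, so almost every covariance matrix is separated for some $B$.

### 3.1 Stage 1: Fitting Differential Equations

Consider operators $L=\sum L_{\alpha,p,q}\,x^\alpha y^p\partial^q$. The degree of $L$ is the largest $|\alpha|+p+q$ that occurs. Write $L_x$ for the operator obtained by fixing $x$.

**Example 1.** Let $k=2$ and $\Sigma=I$. Put $t=y-(w_1+w_2)^\top x/2$ and $\delta=(w_1-w_2)^\top x/2$. Then
$$
(t\partial+2t^2-1)\big((\partial+t)^2-\delta^2\big)f_{\theta(x)}=0.
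$$
The densities of $N(w_1^\top x,1)$ and $N(w_2^\top x,1)$ solve the same equation.

Let $L^*g=\sum L_{\alpha,p,q}(-\partial)^q(x^\alpha y^pg)$. For a polynomial $g(x,y)$, integration by parts gives
$$
\mathbb E\int g(X,y)\,L_Xf_{\theta(X)}(y)\,dy=\mathbb E\,(L^*g)(X,Y). \tag{3}
$$
The right side can be estimated from data. Given degrees $D_1,D_2$ and a tolerance $\tau\in(0,1)$, let $\mathcal L$ be the set of operators of degree at most $D_1$ such that
$$
|L|_\infty\le1,\qquad \Big|\frac1n\sum_{t=1}^n(L^*g)(X_t,Y_t)\Big|\le\tau\quad\text{for all monomials $g$ of degree at most }D_2. \tag{4}
$$
This set is a polytope.

### 3.2 Stage 2: Conditional Density Estimator

We need an algebraic measure of how far $f_\theta$ is from solving an equation. Consider vectors $v=(P_S)_S$ of polynomials in $y$. Let $y$ act by multiplication, and let $\partial$ act by
$$
(\partial v)_S=P_S'-\ell_SP_S+\sum_{j\in S}c_{S\setminus j,\,j}P_{S\setminus j}, \tag{5}
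$$
where the sum is omitted if $|S|=1$. These actions satisfy $\partial y-y\partial=1$, so every operator in $y$ and $\partial$ acts on such vectors. Let $e$ have entry $1$ at each singleton and $0$ elsewhere.

**Definition 2.** The *residual* of an operator $L$ in $y,\partial$ at $\theta$ is $\operatorname{Res}(L,\theta)=Le$, computed from (5) with parameter $\theta$. For a Gaussian parameter $u$ of any dimension up to $k$, its *score* at $x$ is
$$
R(x,u)=\max_{L\in\mathcal L}|\operatorname{Res}(L_x,u)|_\infty .
$$

The residual at $\theta_V$ consists of the entries $S\subseteq V$ of the residual at $\theta$. Lemma 1 shows that a zero residual implies $Lf_\theta=0$.

A *candidate* is a Gaussian parameter of dimension at most $k$ with diagonal covariance, means in $[-B^2,B^2]$ and variances in $[1/B,B]$.

**Algorithm 1: Estimating the conditional density**

1. Form the polytope $\mathcal L$ in (4).
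2. Given $x$, list the candidates on a grid of mesh $h$. Accept those with $R(x,u)\le\eta$.
3. Compute the mean of $f_u$ to accuracy $h$ for each accepted $u$. Return the candidate $\widehat u(x)$ with the largest computed mean. If none is accepted, return a fixed candidate.

**Theorem 1.** *For every $k$ there are $D_1,D_2,C$ with the following property. Suppose that (2) holds and the noise is independent. Let $\varepsilon\in(0,1)$, and take $\tau,\eta,h$ and $1/n$ to be suitable fixed powers of $\varepsilon/B$. Then, for every law of $X$, with probability at least $0.9$ over the sample,*
$$
\mathbb E_X\,\mathrm{TV}\big(f_{\widehat u(X)},f_{\theta(X)}\big)\le\varepsilon .
$$
*The sample size, the training time and the time to evaluate $\widehat u(x)$ are at most $(B/\varepsilon)^C$.*

The theorem needs no separation between the $w_i$ and no lower bound on the winning probabilities. Its proof has two parts. Every accepted candidate is close to a submodel of $\theta(x)$. For most $x$, a candidate close to the submodel of all likely winners is accepted. Removing components can only lower a maximum, so the largest mean selects an accurate candidate.

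### 3.3 Recovering the Regression Vectors

Estimating $w_i$ requires enough variation among the covariates on which $i$ wins. For $r\ge1$, consider the condition
$$
\mathbb E\big[1\{J=i\}P(X)^2\big]\ge B^{-1}\|P\|^2\quad\text{for all $i$ and all homogeneous $P$ of degree $r$.} \tag{$\mathrm N_r$}
$$

**Example 2.** Condition $(\mathrm N_1)$ says that $\mathbb E[1\{J=i\}XX^\top]\succeq B^{-1}I$. It allows discrete covariates.

**Example 3.** Let $X$ be any polynomially bounded vector plus independent spherical Gaussian noise of inverse-polynomial variance. Suppose that every index wins with inverse-polynomial probability. After observations with very large $\|X\|$ are discarded, the inequality of Carbery and Wright (2001) gives $(\mathrm N_k)$ with a polynomial $B$.

**Theorem 2.** *Suppose that (2) holds, together with one of the following:*

*(a) the noise is separated and $(\mathrm N_1)$ holds;*

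*(b) the noise is independent, $(\mathrm N_k)$ holds, and $\|w_i-w_j\|\ge1/B$ for $i\ne j$.*

*In each case there is an algorithm using $(B/\varepsilon)^C$ samples and time which, with probability at least $0.9$, returns vectors satisfying $\max_i\|\widehat w_i-w_i\|\le\varepsilon$ after relabeling.*

The algorithm applies step 2 to fresh covariates, using one-dimensional candidates. Each accepted mean is an almost noiseless value of some $w_i^\top x$. In case (a), we group these values by their accepted variances and use least squares. In case (b), we fit a polynomial that vanishes on them and compute its roots.

### 3.4 Computational Complexity

The polytope $\mathcal L$ has at most $B^C$ variables and constraints. The residual is linear in $L$, so each score is computed by a bounded number of linear programs. The grid has at most $(B/h)^C$ points. All tolerances are inverse polynomial, so the inputs may be rounded to $O(\log(B/\varepsilon))$ bits.

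The means returned by Algorithm 1 need not be linear in $x$. This freedom is necessary.

**Proposition 1.** *Let $k=2$ and $\Sigma=I$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time $\mathrm{poly}(B/\varepsilon)$ can, for every model satisfying (2), return with probability $0.9$ a matrix $\widehat W$ with $\mathbb E_X\mathrm{TV}(f_{(\widehat WX,I)},f_{\theta(X)})\le\varepsilon$.*

## 4 Conclusion

For a fixed number of alternatives with independent Gaussian noise, self-selection with a hidden index is learnable in polynomial time under every bounded covariate law. The regression vectors can also be recovered on non-degenerate designs, and this extends to generic correlated noise.

The result has limits. The exponent $C$ comes from finiteness theorems in algebra and is not explicit, so we make no claim of practical speed. The noise must be Gaussian, and we do not cover covariance matrices that are neither diagonal nor separated. The best dependence on $k$, and other selection rules such as the second largest response, remain open.

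## Appendix A: Proof of Theorem 1

We first prove six lemmas, which also serve Theorem 2. Fix one of the two noise types. Let $\Theta_B$ be the set of $\theta$ of that type with $|m|_\infty\le B^2$ and $B^{-1}I\preceq\Sigma\preceq BI$. For separated noise, candidates are always one-dimensional.

We use two standard results.

**(T1) Łojasiewicz inequality** (Bochnak et al., 1998, Proposition 2.6.2 and Theorem 2.6.6). Let $g_1,g_2$ be continuous semialgebraic functions on a closed semialgebraic set, with $g_2=0$ wherever $g_1=0$. Then $|g_2(z)|^N\le C(1+\|z\|)^C|g_1(z)|$ for some $N,C$. We include $B$ among the coordinates of $z$, so these constants do not depend on $B$.

**(T2) Artin–Rees lemma** (McConnell and Robson, 2001, Chapters 1 and 4). Let $\mathcal D$ be the real algebra of operators generated by $y$ and $\partial$. For a finitely generated commutative real algebra $\mathcal O$, the ring $\mathcal A=\mathcal O\otimes\mathcal D$ is left Noetherian. Let $\mathfrak m$ be an ideal of $\mathcal O$ and $\mathcal N$ a submodule of a finitely generated left $\mathcal A$-module $\mathcal M$. Then $\mathcal N\cap\mathfrak m^s\mathcal M\subseteq\mathfrak m\mathcal N$ for some $s\ge1$.

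For $Z\sim N(m,\Sigma)$, let $F^T$ be the distribution function of $\max_{i\in T}Z_i$. For $S\subseteq T$, define
$$
F_S^T(y)=(\text{density of }Z_S\text{ at }y\mathbf 1)\cdot\Pr(Z_j\le y\text{ for }j\in T\setminus S\mid Z_S=y\mathbf 1).
$$
These functions are positive and real analytic. Put
$$
F_S=F_S^{[k]},\qquad \pi_S=\int F_S,\qquad [v]^T=\sum_{S\subseteq T}P_SF_S^T .
$$
In particular, $\pi_i=\pi_{\{i\}}$ is the probability that $i$ wins. Let $\langle P\rangle_S$ be the mean of $P$ under the normal density proportional to $F_S^S$.

**Lemma 1.**

*(a) For every $L\in\mathcal D$, we have $L[v]^T=[Lv]^T$. Also $f_{\theta_T}=[e]^T$.*

*(b) Every $\theta$-derivative of $F^T$ of positive order has the form $[v]^T$.*

*(c) On $\Theta_B$ we have $\pi_S\lesssim1$. If $\deg P\le C$, then*
$$
\Big|\int PF_S-\langle P\rangle_S\,\pi_S\Big|\lesssim\|P\|\sum_{T\supsetneq S}\pi_T .
$$

*Proof.* For (a) and (b) we may take $T=[k]$. Let $G(z)=\Pr(\xi\le z)$ and $G_S=(\prod_{i\in S}\partial_i)G$. Then $F_S(y)=G_S(y\mathbf 1-m)$ and $f_\theta=\sum_iF_{\{i\}}$.

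The normal density is annihilated by $z_i+\sum_j\Sigma_{ij}\partial_j$. For $i\in S$, integrate this identity over the coordinates outside $S$, up to their values in $z$. This gives
$$
\Sigma_S\nabla_SG_S=-z_SG_S-\sum_{j\notin S}\Sigma_{S,j}G_{S\cup j}. \tag{6}
$$
Also $\partial_jG_S=G_{S\cup j}$ for $j\notin S$. Summing all partial derivatives yields
$$
F_S'=-\ell_SF_S+\sum_{j\notin S}c_{S,j}F_{S\cup j}, \tag{7}
$$
which proves (a).

The derivative of $G$ in $\Sigma_{ij}$ is a constant multiple of $\partial_i\partial_jG$ (Plackett, 1954). By (6), every $z$-derivative of $G$ of positive order is a combination of the $G_S$ with polynomial coefficients. This proves (b).

For $i\in S$, we have $F_S(y)\le B^{k/2}e^{-(y-m_i)^2/(2B)}$, so $\pi_S\lesssim1$. Removing leading terms one at a time gives $P=\kappa+\ell_SH-H'$, with $\deg H<\deg P$ and $|\kappa|+\|H\|\lesssim\|P\|$. Gaussian integration by parts shows that $\kappa=\langle P\rangle_S$. By (7),
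$$
\int(\ell_SH-H')F_S=\sum_{j\notin S}c_{S,j}\int HF_{S\cup j}.
$$
Induction on the degree proves (c). ∎

For independent noise, call $v$ *symmetric* if it is unchanged by every exchange of two indices with the same mean and variance. For separated noise, call every vector symmetric. The vector $e$ is symmetric, and operators preserve symmetry. Let $e_V$ be the vector with a single entry $1$ at $V$.

**Lemma 2.**

*(a) Let $\mathcal T$ be a family closed under taking nonempty subsets, and let $D\ge0$. There is a product $K$ of factors $\partial+\ell_T$, $T\in\mathcal T$, such that $(Kv)_T=0$ for all $T\in\mathcal T$ and all $v$ of degree at most $D$. The sequence of factors depends only on $\mathcal T$ and $D$.*

*(b) Let $\theta\in\Theta_B$, and let $v=(P_S)_{S\subseteq V}$ be nonzero and symmetric. If $(\partial+\lambda)v=0$ for an affine function $\lambda$, then $\lambda=\ell_V$ and $v$ is a constant multiple of $e_V$.*

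*Proof.* (a) Process the sets in order of size. Once all entries at proper subsets of $T$ vanish, $\partial+\ell_T$ acts on entry $T$ by differentiation. A sufficiently high power removes that entry. Entries already removed stay zero by (5), and each factor raises degrees by at most one.

(b) Let $r$ be the least size of a set with a nonzero entry. For $|S|=r$, the equation reads $P_S'+(\lambda-\ell_S)P_S=0$. Thus $P_S\ne0$ forces $\lambda=\ell_S$ and $P_S$ constant. Fix such an $S$. If $S\ne V$, choose $j\in V\setminus S$ and put $T=S\cup j$. Then
$$
P_T'+(\ell_S-\ell_T)P_T=-\sum_{i\in T}c_{T\setminus i,\,i}P_{T\setminus i}. \tag{8}
$$
A term on the right can be nonzero only if $\ell_{T\setminus i}=\ell_S$.

For independent noise, this means that $i$ and $j$ have the same mean and variance. Each such term of the sum equals $P_S$, by symmetry and because every $c_{T\setminus i,i}$ is $1$.

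For separated noise, it means $i=j$. Moreover $c_{S,j}\ne0$, because block inversion gives $b_T-b_S=c_{S,j}^2/\operatorname{Var}(\xi_j\mid\xi_S)$.

In both cases, the right side of (8) is a nonzero constant and $\ell_S-\ell_T$ has degree one. The left side is therefore zero or has positive degree. This contradiction shows that $S=V$. ∎

Put $\Delta_V=\min_{T\ne V}\|\ell_T-\ell_V\|$. For independent noise, $\Delta_V$ can vanish. The next lemma shows that a larger set then carries comparable mass, up to a power.

**Lemma 3.** *Let $\theta\in\Theta_B$.*

*(a) For every $V$, $\ \pi_V^N\lesssim\Delta_V+\sum_{T\supsetneq V}\pi_T$.*

*(b) If the noise is independent, $0<\gamma\le1/k$ and $V=\{i:\pi_i\ge\gamma\}$, then $\pi_V\gtrsim\gamma^{3k}$.*

*Proof.* For independent noise, write $\sigma_i^2=\Sigma_{ii}$ and $z_i=(y-m_i)/\sigma_i$. With $\varphi$ and $\Phi$ the standard normal density and distribution function,
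$$
F_V=\prod_{i\in V}\frac{\varphi(z_i)}{\sigma_i}\prod_{j\notin V}\Phi(z_j),\qquad \ell_S=\sum_{i\in S}\frac{z_i}{\sigma_i}.
$$

(a) The claim is immediate if $\Delta_V\ge B^{-5}$, which covers separated noise. Otherwise let $T$ attain $\Delta_V$, and put $U=V\setminus T$ and $U'=T\setminus V$. Since $|b_V-b_T|<1/B$, both sets are nonempty and $b_U\le2b_{U'}$.

Let $t=\min(\pi_V,1)$ and $a^2=2\log(4kB^{k/2}/t)$. By the Gaussian tail bound, the set where $|z_i|\le a$ for all $i\in V$ has $F_V$-mass at least $t/2$. On this set $1+|y|\le3B^2a$, so
$$
\ell_{U'}(y)\le\ell_U(y)+3B^2a\Delta_V\le a\sqrt{kb_U}+aB^{-1/2}\le a'\sqrt{b_{U'}},
$$
where $a'=(\sqrt{2k}+1)a$. Since $\sum_{j\in U'}1/\sigma_j\ge\sqrt{b_{U'}}$, some $j\in U'$ has $z_j\le a'$. The ratio $\varphi/\Phi$ is decreasing, so $F_{V\cup j}(y)\ge B^{-1/2}\varphi(a')F_V(y)$. Integration gives
$$
\sum_{j\notin V}\pi_{V\cup j}\gtrsim t\,\varphi(a')\gtrsim t^N\gtrsim\pi_V^N .
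$$

(b) Let $y_0$ be the $\gamma/2$ quantile of the maximum. Then $\Pr(Z_j\le y_0)\ge\gamma/2$ for all $j$, and $\Pr(Z_i>y_0)\ge\gamma/2$ for $i\in V$. On $[y_0,y_0+B^{-1/2}]$, we therefore have $\Phi(z_j)\ge\gamma/2$ for all $j$ and $|z_i|\le\sqrt{2\log(2/\gamma)}+1$ for $i\in V$. Integrating $F_V$ over this interval proves the claim. ∎

The next fact follows from classical results of Liouville and Ostrowski (1946). We include a direct proof. Let $\mathcal E$ be the real span of the linearly independent functions $y^pe^{ay^2+by}$, where $p\ge0$ is an integer and $a,b\in\mathbb R$.

**Lemma 4.** *Let $\Phi_1,\dots,\Phi_r$ be distinct normal distribution functions. If a finite sum $\sum_\nu g_\nu\Phi_1^{\nu_1}\cdots\Phi_r^{\nu_r}$ with $g_\nu\in\mathcal E$ vanishes identically, then all $g_\nu$ vanish.*

*Proof.* Order the multi-indices by total degree and then lexicographically. Take a nontrivial relation whose largest index $\nu$ is as small as possible.

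Differentiating the relation, or multiplying it by a multiple of $e^{ay^2+by}$, performs the same operation on $g_\nu$ and creates no larger index. Such operations can remove all but one exponential from $g_\nu$ and then reduce it to $1$. So assume $g_\nu=1$. Then $\nu\ne0$.

Differentiate once more. The new relation has no term of index $\nu$ or larger, so it is trivial. Hence all the coefficients of total degree $|\nu|$ in the original relation are constant.

Choose $j$ with $\nu_j>0$, and consider the index obtained by lowering $\nu_j$ by one. Its coefficient in the differentiated relation gives
$$
g'+\nu_j\Phi_j'+\sum_{i\ne j}\kappa_i\Phi_i'=0
$$
for some $g\in\mathcal E$ and constants $\kappa_i$. Keep the terms with the same exponential as $\Phi_j'$. They give $P'-\ell P+\nu_j=0$, where $P$ is a polynomial and $\ell$ has degree one. This is impossible. ∎

Let $\mathcal O$ be the algebra generated by the entries of $m$ and $\Sigma$ and by the functions $1/\det\Sigma_S$. Let $\operatorname{dist}(u,\theta)$ be the least distance from $u$ to a submodel of $\theta$ of the same dimension, over all orderings of its components.

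**Lemma 5.** *There are finitely many operators $L^j\in\mathcal A=\mathcal O\otimes\mathcal D$, depending only on $k$, with $\operatorname{Res}(L^j_\theta,\theta)=0$ for all $\theta$. For every $\theta\in\Theta_B$ and every candidate $u$, they satisfy*
$$
\operatorname{dist}(u,\theta)^N\lesssim\max_j\|\operatorname{Res}(L^j_\theta,u)\|.
$$

*Proof.* Formula (5) makes $\mathcal M=\mathcal O[y]^{2^k-1}$ a finitely generated left $\mathcal A$-module. By (T2), the left ideal $\mathcal I=\{L:Le=0\}$ has finitely many generators $L^j$.

Fix $\theta_0\in\Theta_B$, and suppose that all $\operatorname{Res}(L^j_{\theta_0},u)$ vanish. By (T1), it suffices to show that $\operatorname{dist}(u,\theta_0)=0$. By Lemma 1(a), every element of $\mathcal I$, evaluated at $\theta_0$, annihilates $f_u$.

*Step 1: an equation for $f_u$.* Let $\mathfrak m\subset\mathcal O$ be the ideal of functions vanishing at $\theta_0$. Its power $\mathfrak m^s$ consists of the functions whose derivatives of order less than $s$ vanish there. By (T2), choose $s$ with $\mathcal Ae\cap\mathfrak m^s\mathcal M\subseteq\mathfrak m\mathcal Ae$.

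The quotient $\mathcal M/\mathfrak m^s\mathcal M$ is free of finite rank over $\mathbb R[y]$. Let $\bar e$ be the image of $e$. Let $r$ be maximal such that $\bar e,\dots,\partial^{r-1}\bar e$ are independent over $\mathbb R[y]$. Some $L\in\mathcal D$ of order exactly $r$ then satisfies $L\bar e=0$.

By the choice of $s$, we have $Le=L'e$ for some $L'\in\mathfrak m\mathcal A$. The operator $L-L'$ lies in $\mathcal I$ and equals $L$ at $\theta_0$. Hence $Lf_u=0$.

*Step 2: the solutions of this equation.* For $|\beta|<s$, the maps $v\mapsto\partial_\theta^\beta[v]^T|_{\theta_0}$ are well defined on the quotient and commute with $y$ and $\partial$. Thus $L$ annihilates
$$
\mathcal H=\operatorname{span}\big\{\partial_\theta^\beta f_{\theta_T}|_{\theta_0}:T\subseteq[k],\ |\beta|<s\big\}.
$$
Choose $y_0$ where the leading coefficient of $L$ is nonzero and the values of $\bar e,\dots,\partial^{r-1}\bar e$ are independent. We claim that the vectors $(g(y_0),\dots,g^{(r-1)}(y_0))$, $g\in\mathcal H$, span $\mathbb R^r$.

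Otherwise, there is a nontrivial real combination $v=\sum_{j<r}\kappa_j\partial^je=(P_S)$ such that every $[v]^T(y_0)$ vanishes to order $s$ at $\theta_0$. Since $F_T^T(y_0)>0$, induction on $|T|$ gives $P_T(y_0)\in\mathfrak m^s$ for all $T$. This contradicts the choice of $y_0$.

Uniqueness for linear differential equations and analyticity now imply $f_u\in\mathcal H$. Let $F_u$ be the distribution function of $f_u$. Integrating and using Lemma 1(b), we obtain constants $\kappa_T$ and vectors $v_T$, indexed by the subsets of $T$, such that at $\theta_0$
$$
F_u=\sum_T\big(\kappa_TF^T+[v_T]^T\big). \tag{9}
$$

*Step 3: independent noise.* The right side of (9) is a polynomial over $\mathcal E$ in distinct normal distribution functions. Each occurs with degree at most its multiplicity in $\theta_0$. The left side is the product of the distribution functions of the components of $u$. By Lemma 4, $u$ is a submodel of $\theta_0$, up to order.

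*Step 4: separated noise.* We first show that $\sum_T[v_T]^T=0$ forces every $v_T$ to vanish. Suppose not. Take the operator $K$ of Lemma 2(a) for the family of all sets and a large enough degree. Apply its factors one at a time to the tuple $(v_T)$.

The last nonzero tuple still satisfies the relation, and it is annihilated by one factor. The $\ell_T$ are distinct, so by Lemma 2(b) this tuple has a single nonzero member $\kappa e_T$. The relation becomes $\kappa F_T^T=0$, which is false.

Now $f_u$ is a normal density, so $f_u'=-\lambda f_u$ for an affine $\lambda$. The operator $K$ belongs to $\mathcal I$ and hence annihilates $f_u$. If $\lambda\ne\ell_T$, then $\partial+\ell_T-\lambda$ is injective on polynomials. Therefore $\lambda=\ell_T$ for some $T$, and $f_u=\kappa F_T^T$ with $\kappa>0$.

Differentiate (9) and use the independence just proved. For this $T$,
$$
\kappa e_T=\kappa_Te+\partial v_T,\qquad v_T=(P_S)_{S\subseteq T}.
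$$
Suppose $|T|\ge2$. The singleton entries read $0=\kappa_T+P_i'-\ell_iP_i$, so $P_i=0$ and $\kappa_T=0$. Induction on $|S|$ gives $P_S=0$ for all $S\subsetneq T$. The last entry then reads $\kappa=P_T'-\ell_TP_T$, which is impossible. Thus $T$ is a singleton and $u$ is the corresponding submodel. ∎

Let $D_1$ be the largest degree of the $L^j$ in $(m,y,\partial)$. The degree $D_2$ is fixed in the next proof.

Let $\Omega$ be the event that the empirical and population means of $L^*g$ differ by at most $\tau$, for all $L$ of degree at most $D_1$ with $|L|_\infty\le1$ and all monomials $g$ of degree at most $D_2$. This involves at most $B^C$ monomials in $(X,Y)$, each with variance at most $B^C$. By Chebyshev's inequality, $\Pr(\Omega)\ge0.99$ once $n\ge B^C\tau^{-2}$.

**Lemma 6.** *On $\Omega$ the following hold.*

*(a) For all $\|x\|\le B$ and all candidates $u$, $\ \operatorname{dist}(u,\theta(x))^N\lesssim R(x,u)$.*

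*(b) For every $V$, $\ \mathbb E_X\big[\pi_V(X)\,R(X,\theta_V(X))^2\big]\lesssim\tau^c$.*

*Proof.* (a) Substitute $m=Wx$ and the true $\Sigma$ into $L^j$. The result has degree at most $D_1$ and coefficients at most $B^C$, and it annihilates $f_{\theta(x)}$ for every $x$. By (3), it lies in $\mathcal L$ after division by $B^C$. Now apply Lemma 5.

(b) Fix $L\in\mathcal L$ and write $\operatorname{Res}(L_x,\theta(x))=(P_S)$. Put
$$
A_V(x)=\sum_{S\subseteq V}\|P_S\|^2,\qquad \delta_V=\mathbb E[A_V\pi_V].
$$
Each $A_V$ is a polynomial in $x$, and $A_V\le A_T\lesssim1$ for $V\subseteq T$.

Take $K$ from Lemma 2(a) for the family $\{T:T\not\supseteq V\}$ and degree $D_1$. The vector $KL_xe$ is supported on the sets containing $V$. Let $Q$ be its entry at $V$.

If $A_V\Delta_V\ne0$, then $Q\ne0$. Indeed, restrict $L_xe$ to the entries $S\subseteq V$. This restriction is nonzero and symmetric, and by Lemma 2(b) it stays nonzero after each factor of $K$. The argument holds for every parameter in $\Theta_B$ and every operator in $\mathcal D$ of degree at most $D_1$. Applying (T1) with these as the variables gives
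$$
(A_V\Delta_V)^N\lesssim\langle Q^2\rangle_V. \tag{10}
$$

Consider the test function $g=A_VK^*Q$. It is a polynomial in $(x,y)$ with $\|g\|\lesssim1$. Its degree is bounded in terms of $k$, and we take this bound as $D_2$. By (3), (4) and the definition of $\Omega$,
$$
\Big|\mathbb E\Big[A_V\int Q\,KL_Xf_{\theta(X)}\,dy\Big]\Big|\lesssim\tau .
$$
By Lemma 1(a), the inner integral is $\int Q^2F_V$ plus integrals of polynomials against the $F_T$ with $T\supsetneq V$. Lemma 1(c) and the inequality $A_V\le A_T$ give
$$
\mathbb E\big[A_V\pi_V\langle Q^2\rangle_V\big]\lesssim\tau+\sum_{T\supsetneq V}\delta_T. \tag{11}
$$

Put $H=A_V\pi_V$. All the quantities involved are at most $B^C$, so we may use the same $N$ in Lemma 3(a) and in (10). These two bounds give, respectively,
$$
H^{N+1}\lesssim H\pi_V^N\lesssim H\Delta_V+\sum_{T\supsetneq V}A_T\pi_T,
$$
$$
(H\Delta_V)^{N+1}\lesssim H(A_V\Delta_V)^N\lesssim H\langle Q^2\rangle_V .
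$$
Raise the first line to the power $N+1$ and insert the second. Jensen's inequality and (11) yield
$$
\delta_V^{(N+1)^2}\lesssim\tau+\sum_{T\supsetneq V}\delta_T .
$$
Downward induction on $|V|$ shows that $\delta_V\lesssim\tau^c$, uniformly over $L\in\mathcal L$.

It remains to move the maximum over $L$ inside the expectation. Choose a basis $L_1,\dots,L_p\in\mathcal L$ of the span of $\mathcal L$ with the largest absolute determinant. This is a barycentric spanner (Awerbuch and Kleinberg, 2004): by Cramer's rule, every element of $\mathcal L$ has coordinates in $[-1,1]$. Hence
$$
R(x,\theta_V(x))^2\le p\sum_{j\le p}A_V(x;L_j).
$$
Since $p\lesssim1$, part (b) follows. ∎

***Proof of Theorem 1.*** Work on $\Omega$, and let $\gamma\le1/k$ be a power of $\varepsilon/B$ to be fixed last.

By Lemma 6(a), choose $\eta$ so that every accepted candidate is within $\gamma$ of a submodel of $\theta(x)$. The score is $B^C$-Lipschitz in $u$. Choose $h\le\gamma$ so that rounding to the grid moves a candidate by at most $\gamma$ and its score by at most $\eta/2$.

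Let $V=V(x)=\{i:\pi_i(x)\ge\gamma\}$. Lemmas 3(b) and 6(b) give
$$
\mathbb E\,R(X,\theta_{V(X)}(X))^2\lesssim\gamma^{-3k}\tau^c .
$$
Choose $\tau$ so that this score exceeds $\eta/2$ with probability at most $\gamma$. All these choices can be made as fixed powers of $\varepsilon/B$.

Fix an $x$ outside this exceptional set. The rounding of $\theta_V(x)$ is accepted, and $\widehat u(x)$ is within $\gamma$ of some $\theta_T(x)$. Both the mean of $f_u$ and its law in total variation are $B^C$-Lipschitz in $u$. Conditionally on $X=x$, the selection rule therefore gives
$$
\mathbb E\max_{i\in V}Z_i-\mathbb E\max_{i\in T}Z_i\lesssim\gamma .
$$
The variable $Y-\max_{i\in V}Z_i$ is nonzero with probability at most $k\gamma$ and has second moment at most $B^C$. By Cauchy–Schwarz, the nonnegative gap $\Gamma=Y-\max_{i\in T}Z_i$ satisfies $\mathbb E\Gamma\lesssim\sqrt\gamma$.

For $i\ne j$, the difference $Z_i-Z_j$ has density at most $\sqrt B$. Hence $\Pr(0<\Gamma\le t)\lesssim t$. Markov's inequality with $t=\gamma^{1/4}$ gives
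$$
\mathrm{TV}(f_{\theta_T(x)},f_{\theta(x)})\le\Pr(\Gamma>0)\lesssim\gamma^{1/4}.
$$
Thus $\mathbb E_X\mathrm{TV}(f_{\widehat u(X)},f_{\theta(X)})\lesssim\gamma^{1/4}$. Taking $\gamma$ to be a sufficiently high power of $\varepsilon/B$ proves the error bound. The running time was bounded in Section 3.4. ∎

## Appendix B: Proof of Theorem 2

Work on $\Omega$, use one-dimensional candidates, and choose $\eta,h$ from $\gamma$ as above. Every candidate accepted at $x$ is within $\gamma$ of $(w_i^\top x,\Sigma_{ii})$ for some $i$. Let $\mathcal X_i$ be the set of $x$ at which some accepted candidate is within $\gamma$ of the $i$th pair. By Lemma 6(b), for small enough $\tau$,
$$
\Pr(J=i,\ X\notin\mathcal X_i)\le4\eta^{-2}\,\mathbb E\big[\pi_iR(X,\theta_{\{i\}}(X))^2\big]\le\gamma .
$$
Draw $n'=B^C$ fresh covariates. Let $r=1$ in case (a) and $r=k$ in case (b). Apply Chebyshev's inequality to the entries of the moment matrices restricted to the $\mathcal X_i$. For small $\gamma$, condition $(\mathrm N_r)$ then gives, with probability at least $0.99$,
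$$
\frac1{n'}\sum_t1\{X_t\in\mathcal X_i\}P(X_t)^2\ge\frac{\|P\|^2}{2B} \tag{12}
$$
for all $i$ and all homogeneous $P$ of degree $r$.

*(a)* Separation gives $|\Sigma_{ii}-\Sigma_{jj}|\ge B^{-3}$ for $i\ne j$. For small $\gamma$, the accepted variances therefore split the accepted candidates into $k$ recognizable groups, one for each index. In group $i$, keep one accepted mean for each $X_t\in\mathcal X_i$. It differs from $w_i^\top X_t$ by at most $\gamma$. By (12), least squares returns $\widehat w_i$ with $\|\widehat w_i-w_i\|\lesssim\gamma$.

*(b)* By linear programming, find a homogeneous polynomial $H(x,s)$ of degree $k$, monic in $s$, such that $|H|_\infty\le B^C$ and $|H(X_t,\mu)|\le B^C\gamma$ for every mean $\mu$ accepted at $X_t$. The polynomial $H_*(x,s)=\prod_i(s-w_i^\top x)$ shows that the program is feasible.

The form $H(x,w_i^\top x)$ has absolute value at most $B^C\gamma$ at every $X_t\in\mathcal X_i$. By (12), its coefficients are at most $B^C\gamma$.

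Draw $x_0$ uniformly from the unit sphere. With probability at least $0.99$, the numbers $w_i^\top x_0$ are pairwise separated by some fixed $\Delta=B^{-C}$. Obtain $x_j$ from $x_0$ by adding $\Delta/(4B)$ to coordinate $j$. At each $x_j$, the numbers $w_i^\top x_j$ keep their order and are separated by $\Delta/2$.

For $0\le j\le d$, the polynomial $H(x_j,\cdot)-H_*(x_j,\cdot)$ has degree less than $k$. It is at most $B^C\gamma$ in absolute value at these $k$ numbers. By Lagrange interpolation, its coefficients are at most $B^C\gamma$. For small $\gamma$, the polynomial $H(x_j,\cdot)$ therefore changes sign within $B^C\gamma$ of each $w_i^\top x_j$. This accounts for all its roots.

Subtract the sorted roots at $x_0$ from those at $x_j$, and multiply by $4B/\Delta$. This recovers coordinate $j$ of every $w_i$, with one common labeling and error at most $B^C\gamma$.

In both cases, taking $\gamma$ to be a sufficiently high power of $\varepsilon/B$ completes the proof. ∎

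## Appendix C: Proof of Proposition 1

We reduce from 2-coloring of 3-uniform hypergraphs, which is NP-complete (Lovász, 1973). Related reductions appear in Blum and Rivest (1992) and Yi et al. (2014).

Given a hypergraph on $[d]$, let $X$ be uniform on the $M$ indicator vectors of its vertices and edges. Let $Y$ be independent of $X$, with density $f_*=f_{((1,-1),I)}$. If $\chi\in\{\pm1\}^d$ is a proper coloring, then $\chi^\top X\in\{\pm1\}$. The data then follow (1) with $w_1=\chi$, $w_2=-\chi$ and $B=\max(d,2)$.

There is an absolute $\varepsilon_0>0$ such that $\mathrm{TV}(f_{(m,I)},f_*)\le\varepsilon_0$ forces each coordinate of $m$ to be within $0.1$ of $\{\pm1\}$. To see this, take a sequence of such laws converging to $f_*$. The larger mean stays bounded, by tightness. Along a subsequence it converges, and the smaller mean either converges or tends to $-\infty$. Lemma 4 excludes the second possibility and identifies the limit as $\{1,-1\}$.

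Run the supposed algorithm with $\varepsilon=\varepsilon_0/M$. If a coloring exists, then with probability $0.9$ the number $\widehat w_1^\top x$ is within $0.1$ of $\{\pm1\}$ at all $M$ points. The signs of $\widehat w_1$ form a proper coloring, because a monochromatic edge would give $|\widehat w_1^\top x|\ge2.7$. Stopping the algorithm at its time bound and checking the coloring gives an RP algorithm. ∎
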